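# One Corner Is Enough: Which Super-Expressive Activation Functions Can Be Trained by Gradient Descent?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A super-expressive activation function lets a network of fixed size approximate every continuous function, with weights chosen from full knowledge of the target. We determine when gradient descent can find such weights. All weights and biases are trained. The initialization, the constant step size and the number of steps may depend on the accuracy and on a compact class of targets, but not on the target. Under a mild regularity assumption, one architecture can be trained in this way to every accuracy on every compact class if and only if the activation function is super-expressive and has a corner. A single neuron with a corner suffices. On the Hölder ball of order $s$ in dimension $d$, the optimal error after $t$ steps is then of order $t^{-s/d}$. Without a corner no number of steps is enough, and the number of restarts needed for accuracy $\varepsilon$ is of exact order $\varepsilon^{-d/s}$. For EUAF and PEUAF, the optimal rate holds at every step up to any prescribed horizon, with parameters of polynomial bit length.

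## 1. INTRODUCTION

The activation function affects both what a neural network can represent and what training can find. Approximation theory has shown that the first effect can be extreme. For *super-expressive* activation functions, a single finite architecture is dense in $C([0,1]^d)$ (Maiorov and Pinkus, 1999; Yarotsky, 2021). A simple example is the elementary universal activation function of Shen et al. (2022),

$$
\mathrm{EUAF}(u)=\begin{cases} g(u)&\text{for } u\ge 0,\\[2pt] \dfrac{u}{1+|u|}&\text{for } u<0,\end{cases}
\qquad g(u):=\operatorname{dist}(u,2\mathbb Z).
$$

Wang et al. (2024) extended this example to a large family. They also introduced PEUAF, in which $g(u)$ becomes $g(wu)$ with a trainable frequency $w$. One of the two bottlenecks they identify is whether gradient methods can learn good weights for such networks, and they study it by experiment. Shen et al. (2022) likewise ask about the optimization error, and Yarotsky (2021) asks whether the weights can be found algorithmically.

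A theorem on training faces two obstacles. 1) The first is topological. A fixed number of parameters that depend continuously on the target cannot approximate an infinite-dimensional ball to arbitrary accuracy (DeVore et al., 1989). 2) The second is dynamical. Super-expressive constructions are extremely sensitive to their weights, and gradient descent moves all the weights at once.

We show that the second obstacle can always be overcome, and that the first disappears exactly when the activation function has a corner, that is, a jump in its derivative. The forward pass of a network is continuous, but at a corner the backward pass makes a discrete decision. One decision per step is enough to round a measurement of the target and append it to the digits of a single bias. Thus the kinks of EUAF have a function in training: its smooth variants are still super-expressive, but they lose the training guarantee.

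The contributions of this paper are the following.

- We characterize the activation functions for which gradient descent on a fixed architecture learns every compact class to every accuracy (Theorem 1). Super-expressiveness is used as a black box, so periodicity is not needed.
- We bound the optimal training error from both sides by classical widths (Theorem 2). On Hölder balls this gives the exact order of the number of steps with a corner, and of the number of restarts without one.
- For EUAF and PEUAF we prove the optimal rate $t^{-s/d}$ simultaneously for all $t\le T$, using polynomially many bits in $T$ (Theorem 6).

The initializations are designed for the class of targets. We make no claim about standard random initializations.

## 2. RELATED WORK

We first recall the approximation results, and then what is known about training.

### 2.1. Super-Expressive Activation Functions

Maiorov and Pinkus (1999) constructed an analytic super-expressive sigmoid. Yarotsky (2021) found elementary examples, including a $C^1$ sigmoid. Shen et al. (2022) introduced EUAF and smoother variants. Wang et al. (2024) treated the family $\mathscr A$ of functions that have a non-polynomial analytic piece and reproduce $g$ on $[0,\infty)$ with a fixed network. We use their theorem only for $\mathscr A$ itself. Its locally uniform closure contains the identity, so the theorem cannot hold for the whole closure.

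Recent work covers Sobolev norms (Li et al., 2026a), parameter magnitudes (Fan et al., 2026; Li et al., 2026b) and minimal neuron counts (Cheng et al., 2026). Li et al. (2026b) also obtain minimax regression rates for empirical risk minimizers. In these results the weights come from a direct construction or from global minimization.

### 2.2. Power and Limits of Gradient Methods

The idea of programming gradient descent through its initialization appears in Finn and Levine (2018), Abbe and Sandon (2020), Welper (2020) and Abbe et al. (2021). From this line of work we take the use of some weights as memory, and of gradients as linear queries. Their networks grow with the algorithm being simulated, whereas ours must keep a fixed size.

Yarotsky (2018) showed that discontinuous weight selection improves approximation rates. Closest to our question is Yarotsky (2024). He constructs abstract two-parameter models that learn most targets from a given finite-dimensional distribution by gradient flow. He also shows, by the Borsuk–Ulam argument of DeVore et al. (1989), that smooth underparameterized models cannot learn all targets. Our lower bound for smooth activations adapts that argument. The main new part of this paper is the converse, for actual networks and for every target in an infinite-dimensional class.

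## 3. Characterizing the Trainable Super-Expressive Activation Functions

Let $X=[0,1]^d$. Integrals are over $X$ with Lebesgue measure, and $\|\cdot\|$ is the supremum norm. As in Yarotsky (2021), an *architecture* is a finite directed acyclic graph. Each hidden neuron applies an assigned member of a finite family $\Sigma$ to an affine function of its predecessors, and the output neuron is affine. A hidden neuron with no predecessors has only a bias. We write $\theta\in\mathbb R^W$ for all weights and biases, and $\phi_\theta$ for the resulting function.

The family $\Sigma$ is *super-expressive* if for every $d$ some architecture is dense in $C(X)$. By the superposition theorem of Kolmogorov (1957), this architecture can be taken with $\mathcal O(d^2)$ parameters and $\mathcal O(1)$ depth (see Yarotsky, 2021, Corollary 1). We call $\Sigma$ *admissible* if it satisfies two conditions.

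- Each $\varrho\in\Sigma$ is continuous on $\mathbb R$ and piecewise $C^1$. That is, it has a locally finite set of break points and is $C^1$ up to the endpoints of each piece.
- Some $\varrho\in\Sigma$ is $C^2$ and not affine on some open interval.

A *corner* is a point where the two one-sided derivatives differ. At each corner we fix one of them as the value of $\varrho'$, as in the convention $\mathrm{ReLU}'(0)=0$. All derivatives of networks are computed by backpropagation with this convention. They are bounded on bounded sets of inputs and parameters.

For a target $f$, gradient descent on the loss $\frac12\int(\phi_\theta-f)^2$ is

$$
\theta_{t+1}=\theta_t+\eta\int (f-\phi_{\theta_t})\,\nabla_\theta\phi_{\theta_t}\,dx. \tag{1}
$$

For a fixed architecture and a compact subset $K$ of the unit ball of $C(X)$, put

$$
E_{t,k}(K):=\inf_{\eta>0,\ \theta_0^{(1)},\dots,\theta_0^{(k)}}\ \sup_{f\in K}\ \min_{1\le j\le k}\big\|\phi_{\theta_t^{(j)}}-f\big\|,
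\qquad E_t(K):=E_{t,1}(K).
$$

This is the worst-case error of the best of $k$ runs of length $t$. We call $\Sigma$ *super-trainable* if for every $d$ there is one architecture with $\inf_t E_t(K)=0$ for all such $K$.

**Theorem 1.** *An admissible family is super-trainable if and only if it is super-expressive and one of its members has a corner.*

The quantitative version uses two classical widths (Pinkus, 1985). Let $K$ be convex and symmetric. The Gelfand width $\mathrm{Gel}_n(K)$ is the infimum, over bounded linear maps $\ell:C(X)\to\mathbb R^n$, of $\sup\{\|f\|:f\in K,\ \ell(f)=0\}$. The Bernstein width $\mathrm{Ber}_n(K)$ is the supremum of the radii of centered balls of $(n+1)$-dimensional subspaces that are contained in $K$.

**Theorem 2.** *Let $\Sigma$ be admissible, and let $K$ range over the compact, convex, symmetric subsets of the unit ball of $C(X)$.*

*(i) Every architecture with $W$ parameters satisfies $E_t(K)\ge \mathrm{Gel}_{Wt}(K)$. If $\Sigma$ has no corner, it also satisfies $E_{t,k}(K)\ge \mathrm{Ber}_{k(W+1)}(K)$ for all $t$ and $k$.*

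*(ii) If $\Sigma$ is super-expressive and has a corner, there is an architecture with $\mathcal O(d^2)$ parameters and $\mathcal O(1)$ depth, depending only on $\Sigma$ and $d$, such that*
$$E_t(K)\le 2\,\mathrm{Gel}_{t-1}(K)\qquad\text{for all } t\ge2 .$$
*If $\Sigma=\Sigma_0\cup\{\mathrm{ReLU}\}$, where $\Sigma_0$ is admissible, super-expressive and has no corner, then one ReLU neuron suffices.*

*(iii) If $\Sigma$ is super-expressive, with or without a corner, an architecture of the same order of size satisfies $E_{k,k}(K)\le 2\,\mathrm{Gel}_{k-1}(K)$ for all $k\ge 2$.*

For $s>0$, let $\mathcal H^s$ be the Hölder ball. Its members have all derivatives of order at most $\lceil s\rceil-1$ bounded by one, and those of top order are Hölder with exponent $s-\lceil s\rceil+1$ and constant one. Both widths of $\mathcal H^s$ are of order $n^{-s/d}$. Indeed $\mathrm{Ber}_n\le\mathrm{Gel}_n$, disjoint bumps give the lower bound, and interpolation on a grid gives the upper bound.

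**Corollary 1.** *Let $\Sigma$ be admissible and super-expressive, and use the architectures of Theorem 2. With a corner, $E_t(\mathcal H^s)\asymp t^{-s/d}$. Without a corner, $\inf_t E_{t,k}(\mathcal H^s)\asymp k^{-s/d}$. The constants depend only on $\Sigma$, $s$ and $d$.*

Here are three groups of examples. First, every piecewise $C^1$ member of $\mathscr A$, including EUAF, is super-trainable. It must have a corner because a $C^1$ network cannot reproduce $g$. Second, the sigmoids of Maiorov and Pinkus (1999) and Yarotsky (2021) and the continuously differentiable variants of EUAF are super-expressive but not super-trainable. Third, each function in the second group becomes super-trainable when one ReLU neuron is allowed.

The proof of the upper bounds has three steps.

- **The first step** builds a network that has negligible values and prescribed derivatives with respect to extra inputs $z_1,\dots,z_r$, called *registers*. A *program* on a compact box $Z\subset\mathbb R^r$ consists of continuous functions
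$$G_i^0(z_1,\dots,z_{i-1},x),\qquad G_i^1(z_1,\dots,z_{i-1},x),\qquad \tau_i(z_1,\dots,z_{i-1})\qquad(1\le i\le r).$$
Register $i$ is *plain* if $G_i^0=G_i^1$. We then write $G_i$ and omit the threshold $\tau_i$. Otherwise it is *switched*.

**Theorem 3.** *Let $\Sigma$ be admissible and super-expressive, with a corner if some register is switched. There is an architecture with inputs $(z,x)$, depending only on $\Sigma$, $d$, $r$ and the set of switched registers, with the following property. For every program and every $\zeta>0$, there are $\kappa\in(0,1)$ and a nonempty open set of parameters on which the network $\Psi$ behaves as follows. For each $z\in Z$ there is $\beta\in\{0,1\}^r$ such that*
$$
|\Psi(z,x)|\le\zeta,\qquad \big|\kappa^{-i}\partial_{z_i}\Psi(z,x)-G_i^{\beta_i}(z,x)\big|\le\zeta\qquad\text{for all } x\in X \text{ and all } i, \tag{2}
$$
*and, for every switched register,*
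$$
\beta_i=1\ \Rightarrow\ z_i\ge\tau_i(z)-\zeta,\qquad \beta_i=0\ \Rightarrow\ z_i\le\tau_i(z)+\zeta. \tag{3}
$$

- **The second step** turns the registers into biases, so that training all parameters essentially moves only the registers.

**Theorem 4.** *Let $\Sigma$ be admissible and let $\Phi_\omega(z,x)$ be a network with parameters $\omega$. Form $\phi_\theta(x)$ by replacing each input $z_i$ with a neuron without predecessors. Fix a nonempty open set $\Omega$ of parameters, a compact set $Z$, a point $z^*\in Z$, rates $\rho_i>0$, a horizon $T$ and $\gamma>0$.*

*For all sufficiently small $\eta$ there are a map $\theta\mapsto(z,\omega)$ with $\phi_\theta=\Phi_\omega(z,\cdot)$ and an initialization with $|z(0)-z^*|_\infty\le\gamma$ and $\omega(0)\in\Omega$, such that the following holds for all $\|f\|\le1$. If $t<T$ and $z(0),\dots,z(t)\in Z$ along (1), then $\omega(t+1)\in\Omega$ and*
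$$
\Big|z_i(t+1)-z_i(t)-\rho_i\int (f-\Phi)\,\partial_{z_i}\Phi\,dx\Big|\le\gamma, \tag{4}
$$
*where $\Phi$ is evaluated at $\omega(t)$ and $z(t)$. This remains true if $\theta_0$ and every iterate are perturbed by at most $\eta^2$ in each coordinate.*

- **The third step** is a program that takes one linear measurement of the target per step and then applies an arbitrary decoder.

**Theorem 5.** *Let $\Sigma$ be admissible and super-expressive. Let $q_1,\dots,q_n\in C(X)$, let $F:\mathbb R^n\times X\to\mathbb R$ be continuous, and let $\varepsilon>0$. Put $\mathbf q(f)=(\int fq_i)_{i\le n}$. Call a run successful if $\|\phi_{\theta_{n+1}}-F(\mathbf q(f),\cdot)\|\le\varepsilon$.*

*(a) If $\Sigma$ has a corner, there are $\eta$ and $\theta_0$ whose run is successful for every $\|f\|\le1$.*

*(b) With or without a corner, for every $k$ there are $\eta$ and $k$ initializations such that, for every $\|f\|\le1$, at most $n$ of the runs fail.*

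*In each case the architecture depends only on $\Sigma$ and $d$, and has $\mathcal O(d^2)$ parameters and $\mathcal O(1)$ depth.*

By (b), a random choice among many initializations succeeds on each target with probability close to one. The corner is what allows one initialization to serve all targets.

### 3.1. Proof of Theorem 3

Super-expressiveness gives no control of derivatives. We first show that products and ReLUs can be implemented with such control.

**Lemma 1.** *Let $h_1,\dots,h_l$ be networks whose inputs are among $(z,x)$ and range over a compact set. Let $0\le l'\le l$, with $l'=0$ if $\Sigma$ has no corner. Let $P$ be a polynomial in $l+l'$ variables, and let $\xi>0$. One can append neurons, in a pattern depending only on $l$, $l'$ and $\deg P$, so that the following holds on a nonempty open set of parameters.*

*At each $(z,x)$ there is $\beta\in\{0,1\}^{l'}$ such that the value and the $z$-derivatives of the new network are within $\xi$ of those of*
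$$P(h_1,\dots,h_l,\beta_1h_1,\dots,\beta_{l'}h_{l'}).$$
*We have $\beta_j=1$ only if $h_j\ge-\xi$, and $\beta_j=0$ only if $h_j\le\xi$. If $x$ is not an input of $h_j$, then $\beta_j$ does not depend on $x$.*

*Here $h_j$ is evaluated with its original output coefficients and its current hidden parameters. The latter can be confined to any prescribed neighborhood of their original values.*

*Proof.* By admissibility, choose $\varrho\in\Sigma$ and $u_0$ such that $\varrho$ is $C^2$ near $u_0$ and $\varrho'(u_0)\varrho''(u_0)\ne0$. Consider the usual multiplier (see Wang et al., 2024)
$$
\Gamma_\delta(u,v)=\frac{\varrho(u_0+\delta u+\delta v)-\varrho(u_0+\delta u)-\varrho(u_0+\delta v)+\varrho(u_0)}{\delta^2\varrho''(u_0)}.
$$
By the mean value theorem, $\partial_u\Gamma_\delta\to v$ and $\partial_v\Gamma_\delta\to u$ as $\delta\to0$, uniformly on bounded sets. Hence $\Gamma_\delta\to uv$ in $C^1$ on bounded sets.

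If $l'>0$, let $u_1$ be a corner of $\sigma\in\Sigma$, with left and right slopes $s_0\ne s_1$. For $\delta>0$ put
$$
R_\delta(u)=\frac{\sigma(u_1+\delta u)-\sigma(u_1)-s_0\delta u}{\delta(s_1-s_0)}.
$$
Define $R_\delta^0$ and $R_\delta^1$ by the same formula, using $C^1$ extensions of the left and right pieces of $\sigma$. Then $R_\delta^\beta(u)\to\beta u$ in $C^1$ on bounded sets.

Let $\mathbf n$ be the vector of all inputs and hidden neurons of the $h_j$. For hidden parameters in a bounded neighborhood, $\mathbf n$ and $\partial_z\mathbf n$ are bounded. Append neurons that evaluate $P(h_1,\dots,h_l,R_\delta(h_1),\dots,R_\delta(h_{l'}))$, with every product replaced by $\Gamma_\delta$. Regard this appended part as a function of $\mathbf n$.

Let $\Theta^\beta(\mathbf n)$ be its version in which the $j$th corner neuron uses the extended piece $\beta_j$. As $\delta\to0$, each $\Theta^\beta$ converges in $C^1$ on bounded sets to the stated polynomial, viewed as a function of $\mathbf n$. For fixed small $\delta$, its value and gradient are jointly continuous in $\mathbf n$ and the appended parameters. There are finitely many $\beta$. So all these $C^1$ errors are as small as we like on some open set of appended parameters.

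At a given point, the actual network has the same value and backpropagated derivatives as $\Theta^\beta$, where $\beta_j$ records the piece used by the $j$th corner neuron. This includes ties, by our convention. The chain rule and the bound on $\partial_z\mathbf n$ give the estimate.

Finally, shrink the open set so that the argument of the $j$th corner neuron is within $\delta\xi$ of $u_1+\delta h_j$. This gives the sign conditions. That neuron receives edges only from the subnetwork $h_j$, which gives the statement about $x$. ∎

We return to Theorem 3. Approximate $G_i^\beta$ and $\tau_i$ by fixed-size networks $\widetilde G_i^\beta$ and $\widetilde\tau_i$ with the same arguments. Choose a bounded neighborhood of their hidden parameters on which the errors are at most $\zeta/3$. On this neighborhood their values and derivatives are bounded, possibly by a very large constant. Consider
$$
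\sum_{i=1}^r\kappa^i\Big[z_i\widetilde G_i^0+(\widetilde G_i^1-\widetilde G_i^0)\,\mathrm{ReLU}(z_i-\widetilde\tau_i)\Big], \tag{5}
$$
where the second term is omitted for plain registers.

Replace the $i$th ReLU by multiplication by $\beta_i$. The $z_i$-derivative of the $i$th bracket is then $\widetilde G_i^{\beta_i}$. Earlier brackets do not involve $z_i$, and later ones carry a factor at most $\kappa^{i+1}$. So (5) is bounded by $C\kappa$, and $\kappa^{-i}$ times its $z_i$-derivative is within $C\kappa$ of $\widetilde G_i^{\beta_i}$. The constant $C$ does not depend on $\kappa$.

Choose $\kappa$ with $C\kappa\le\zeta/3$, and apply Lemma 1 with $\xi=\zeta\kappa^r/3$. This gives (2) and (3). The vector $\beta$ is independent of $x$ because $x$ is not an input of $z_i-\widetilde\tau_i$. ∎

### 3.2. Proof of Theorem 4

We use the familiar fact that rescaling a parameter changes its effective step size. Take $\varrho$ and $u_0$ as in Lemma 1. Let the $i$th new neuron output $\varrho(v_i)$, where $v_i$ is its bias. Put
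$$
A_i=\sqrt{\rho_i/\eta},\qquad z_i=A_i\,\frac{\varrho(v_i)-\varrho(u_0)}{\varrho'(u_0)}.
$$
An edge of weight $w$ leaving this neuron contributes
$$
w\varrho(v_i)=\frac{w\varrho'(u_0)}{A_i}\,z_i+w\varrho(u_0).
$$
Let $\theta'$ denote all parameters other than the $v_i$. It follows that $\phi_\theta=\Phi_\omega(z,\cdot)$ with $\omega=J\theta'$. The matrix $J$ is invertible, and its norm stays bounded as $\eta\to0$.

Initialize so that $\omega(0)$ is the center of a closed ball in $\Omega$ and $z(0)=z^*$. For small $\eta$ this is possible with $v_i=u_0+\mathcal O(\sqrt\eta)$.

While $\omega$ lies in that ball and $z\in Z$, the derivatives of the loss $\mathcal L$ with respect to $\omega$ and $z$ are bounded, uniformly in $f$ and $\eta$. One step gives
$$
\Delta\omega=-\eta JJ^{\mathsf T}\nabla_\omega\mathcal L=\mathcal O(\eta),\qquad
\Delta v_i=-\eta A_i\frac{\varrho'(v_i)}{\varrho'(u_0)}\,\partial_{z_i}\mathcal L=\mathcal O(\sqrt\eta).
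$$
So for up to $T$ steps $\omega$ stays in the ball, and $v_i=u_0+\mathcal O(T\sqrt\eta)$. By the mean value theorem,
$$
\Delta z_i=-\rho_i\,\frac{\varrho'(v_i)\varrho'(\widetilde v_i)}{\varrho'(u_0)^2}\,\partial_{z_i}\mathcal L
$$
for some $\widetilde v_i$ between two consecutive values of $v_i$. The fraction tends to one uniformly as $\eta\to0$, which proves (4). A perturbation of size $\eta^2$ changes $\omega$ by $\mathcal O(\eta^2)$ and $z_i$ by $\mathcal O(\eta^{3/2})$, so it does not affect the argument. ∎

### 3.3. Proof of Theorem 5 based on Theorems 3 and 4

No continuous function rounds every real number to a nearby integer. Two continuous functions and one inexact comparison do. Fix continuous functions $Q_0,Q_1$ such that $Q_\beta(u)=\nu$ whenever $\nu$ is an integer, $\nu\equiv\beta\pmod 2$ and $|u-\nu|\le 3/4$.

**Lemma 2.** *Let $L\ge1$ and $\zeta\le1$. Suppose that a register $m\in[-1,L]$ has threshold $\tau=4L(1-2g(u))$, and that $\beta$ satisfies (3). Then $Q_\beta(u)$ is an integer within $3/4$ of $u$.*

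*Proof.* If $\beta=0$, then $\tau\ge-2L$. So $g(u)\le3/4$, and $u$ is within $3/4$ of an even integer. If $\beta=1$, then $\tau\le 2L$. So $g(u)\ge1/4$, and $u$ is within $3/4$ of an odd integer. ∎

We first prove (a). After rescaling we may assume $\|q_i\|\le1$. Put $q_{n+1}=0$ and $T=n+1$. Choose an integer $N\ge1$ so that moving a point of $[-1,1]^n$ by at most $4/N$ in each coordinate changes $F$ by at most $\varepsilon/2$. Put $B=N(6n+4)$.

Until the last step the network will output approximately $-2$. Its mean residual is then approximately $\bar r=\int(f+2)\in[1,3]$. Write $S_t=\sum_{i\le t}\int(f+2)q_i\in[-3n,3n]$.

**The program.** The registers are $(z_1,z_2,p,m)$. The box $Z$ is given by $|z_1|,|z_2|,|p|\le5T^2$ and $-1\le m\le B^n$. The first two registers form a clock. The compact sets
$$
\big\{\big(ta,\ \tfrac12t(t-1)a^2\big):1\le a\le3\big\},\qquad t=0,\dots,n,
$$
are pairwise disjoint, since the first is the origin and $2z_2/z_1^2=1-1/t$ on the others. Choose disjoint compact neighborhoods $\mathcal U_t$ of them, with $z_1\ge1/2$ on $\mathcal U_t$ for $t\ge1$.

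Put $G_1=1$, $G_2=z_1$ and $u=N(p+3n+1)$. For $(z_1,z_2)\in\mathcal U_t$ set
$$
G_3=q_{t+1}(x),\qquad
G_4^\beta=\begin{cases}0&\text{for } t=0,\\ (t/z_1)\,B^{t-1}Q_\beta(u)&\text{for } t\ge1,\end{cases}
$$
and extend these functions continuously. Only $m$ is switched, with $\tau_4=4B^n(1-2g(u))$.

Suppose for the moment that the registers start within $\mathcal O(\zeta)$ of zero and, for $t<T$, obey
$$
z_i(t+1)=z_i(t)+\int(f+2)\,G_i^{\beta_i}(z(t),x)\,dx+\mathcal O(\zeta), \tag{6}
$$
with $\beta$ as in (3). The implied constants may depend on the program, but not on $f$ or $\zeta$. For small $\zeta$, induction on $t$ gives
$$
z_1(t)=t\bar r+\mathcal O(\zeta),\qquad z_2(t)=\tfrac12t(t-1)\bar r^2+\mathcal O(\zeta),\qquad p(t)=S_t+\mathcal O(\zeta).
$$
In particular, the clock lies in $\mathcal U_t$ at each time $t\le n$.

For $1\le t\le n$ we have $\bar r\,t/z_1(t)=1+\mathcal O(\zeta)$. By Lemma 2, the step from $t$ to $t+1$ therefore adds $B^{t-1}\nu_t+\mathcal O(\zeta)$ to $m$, where $\nu_t$ is an integer with
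$$
|\nu_t-N(S_t+3n+1)|\le2,\qquad 0\le\nu_t<B. \tag{7}
$$
So the trajectory stays in $Z$, and $m(T)=\sum_{t=1}^n\nu_tB^{t-1}+\mathcal O(\zeta)$.

The integer nearest to $m(T)$ determines all the digits $\nu_t$. Put $\nu_0=N(3n+1)$ and
$$
\widehat q_t=\frac{\nu_t-\nu_{t-1}}N-2\int q_t .
$$
By (7), $|\widehat q_t-\int fq_t|\le4/N$. Choose a continuous function $\widehat F(m,x)$ that equals $F(\widehat q_1,\dots,\widehat q_n,x)$ whenever $m$ is within $1/4$ of an integer in $[0,B^n)$ with digits $\nu_1,\dots,\nu_n$. It does not depend on $f$, and
$$
\|\widehat F(m(T),\cdot)-F(\mathbf q(f),\cdot)\|\le\varepsilon/2. \tag{8}
$$

**Switching on the decoder.** The decoder must not disturb training before time $T$, and we do not want to use another corner. We add a fifth register $e\in[0,4^T]$ that grows geometrically. Approximate
$$
H(m,e,x)=\frac{2+\widehat F(m,x)}{\max(e,2^{-T})^3}
$$
by a fixed-size network $\widetilde H$, with error at most $64^{-T}\varepsilon/4$ on a bounded neighborhood of its hidden parameters. Now make the following choices, in this order.

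1. Fix a small $\zeta$, take $\Psi$ and $\kappa$ from Theorem 3, and put $\lambda=16^{-T}\zeta$.
2. Choose $M\ge2$ so large that, for $0\le e\le4^T/M$,
$$|e^3\widetilde H|\le\zeta,\qquad |\partial_m(e^3\widetilde H)|\le\zeta\kappa^4,\qquad |\partial_e(e^3\widetilde H)|\le\zeta\lambda e.$$
3. Use Lemma 1, with $l'=0$ and $\xi=\zeta\kappa^4\lambda M^{-T}$, to implement $\frac12\lambda e^2+e^3\widetilde H$ by a network $\Xi$.
4. Put $\Phi=-2+\Psi+\Xi$. Adding networks merges their output biases and any parallel edges, which is an open map on parameters. So all the estimates hold on an open set $\Omega$.
5. Apply Theorem 4 with $\gamma=\zeta M^{-T}$, rates $\kappa^{-i}$ for the first four registers, and rate $M/\lambda$ for $e$. Start at $(0,0,0,0,2M^{-T})$.

As long as $z\in Z$ and $M^{-T}\le e\le4^T/M$, we have
$$
\Phi=-2+\mathcal O(\zeta),\qquad \kappa^{-i}\partial_{z_i}\Phi=G_i^{\beta_i}+\mathcal O(\zeta),\qquad \lambda^{-1}\partial_e\Phi=e\,(1+\mathcal O(\zeta)).
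$$
Hence (4) gives (6), and also
$$
e(t+1)=e(t)\big(1+M(\bar r+\mathcal O(\zeta))\big).
$$

To bound $e$, take $\zeta$ small and $M\ge100$, so that each growth factor lies in $[M/2,\,3.1M]$. By the proof of Theorem 4, the unperturbed initialization gives $e(0)$ its prescribed value exactly, and we may equally prescribe $e(0)=M^{-T}$; we do so. Then
$$2^{-t}M^{t-T}\le e(t)\le4^tM^{t-T}.$$
This keeps $e$ in the required range for all $t<T$, and closes the induction.

At time $T$ we have $e\in[2^{-T},4^T]$, so $e^3H=2+\widehat F$. Therefore
$$\|\phi_{\theta_T}-\widehat F(m(T),\cdot)\|\le\varepsilon/4+3\zeta .$$
With (8) and $\zeta\le\varepsilon/12$, this proves (a).

The network consists of a bounded number of approximating subnetworks, each with at most $d+3$ inputs, and a bounded number of further neurons. This gives the size bound. Only the neuron that switches $m$ needs a corner.

**Proof of (b).** Make $m$ plain. Replace $Q_0$ and $Q_1$ by one continuous function that equals the nearest integer whenever $\operatorname{dist}(u,\mathbb Z+\frac12)\ge 1/(4k)$. For $0\le j<k$, start run $j$ with $p(0)=j/(kN)$.

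For each $t\in\{1,\dots,n\}$, at most one $j$ puts $N(S_t+3n+1)+j/k$ at distance less than $1/(2k)$ from $\mathbb Z+\frac12$. Discard these at most $n$ runs. For small $\zeta$, every other run produces integer digits satisfying (7). The rest of the proof is unchanged. ∎

### 3.4. Proof of Theorems 1 and 2 based on Theorem 5

**Upper bounds.** Let $n\ge1$ and $\varepsilon>0$. Choose $\ell:C(X)\to\mathbb R^n$ that attains $\mathrm{Gel}_n(K)$ up to $\varepsilon$. By compactness there is $\delta>0$ such that
$$h\in K,\quad |\ell(h)|\le2\delta\quad\Longrightarrow\quad\|h\|\le\mathrm{Gel}_n(K)+2\varepsilon .$$
Let $(\chi_j)$ be a finite continuous partition of unity with small nonempty supports, and put $\Pi f=\sum_j\chi_j\int f\chi_j/\int\chi_j$. By equicontinuity we can arrange $|\ell(\Pi f)-\ell(f)|\le\delta$ on $K$. The map $\mathbf q=\ell\circ\Pi$ has the form required in Theorem 5.

If $f,f'\in K$ and $|\mathbf q(f)-\mathbf q(f')|\le2\delta$, then $h=(f-f')/2\in K$ satisfies $|\ell(h)|\le2\delta$. Hence
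$$\|f-f'\|\le2\,\mathrm{Gel}_n(K)+4\varepsilon. \tag{9}$$
Choose finitely many $f_j\in K$ whose images form a $\delta$-net of $\mathbf q(K)$. Put
$$
w_j(v)=\mathrm{ReLU}\big(2\delta-|v-\mathbf q(f_j)|\big),\qquad F(v,x)=\frac{\sum_jw_j(v)f_j(x)}{\max\big(\delta,\sum_jw_j(v)\big)}.
$$
For $f\in K$, the function $F(\mathbf q(f),\cdot)$ is a convex combination of functions $f'$ satisfying (9). A successful run therefore has error at most $2\,\mathrm{Gel}_n(K)+5\varepsilon$. Theorem 5(a) with $n=t-1$ gives (ii), and Theorem 5(b) with $n=k-1$ gives (iii).

**Lower bounds.** Run (1) with target zero. Consider the $Wt$ functionals given by the coordinates of $f\mapsto\int f\,\nabla_\theta\phi_{\theta_j}$ for $j<t$. If they all vanish on $f\in K$, then $f$, $-f$ and $0$ produce the same first $t$ iterates. One of $\pm f$ then has error at least $\|f\|$. Thus $E_t(K)\ge\mathrm{Gel}_{Wt}(K)$.

Now suppose there is no corner. All activation functions are $C^1$, so each $\theta_t^{(j)}$ is continuous in $f$. Let $K$ contain the ball of radius $\rho$ in a subspace of dimension $k(W+1)+1$. Apply the Borsuk–Ulam theorem on its boundary to
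$$
f\longmapsto\Big(\theta_t^{(j)},\ \big\|\phi_{\theta_t^{(j)}}-f\big\|\Big)_{j\le k}\in\mathbb R^{k(W+1)}.
$$
We obtain $f$ with $\|f\|=\rho$ such that each run returns the same network and the same error for $f$ and $-f$. The two errors sum to at least $2\rho$, so both are at least $\rho$. This proves (i).

**Theorem 1.** Suppose $\Sigma$ is super-expressive and has a corner. The closed symmetric convex hull of a compact set is compact, and its Gelfand widths tend to zero. So (ii) shows that $\Sigma$ is super-trainable.

Conversely, let $\Sigma$ be super-trainable. Taking $K=\{f\}$ and rescaling the output shows that it is super-expressive. Since $\mathrm{Ber}_{W+1}(\mathcal H^1)>0$ for every $W$, part (i) shows that it has a corner. ∎

## 4. The Convergence Rate for EUAF and PEUAF

The network of Theorem 5 is useful only at its last step, and its weights are not controlled. For EUAF both drawbacks can be removed.

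**Theorem 6.** *For every $d$ there is an EUAF architecture with $\mathcal O(d^2)$ parameters and $\mathcal O(1)$ depth that has the following property. For every $s>0$ there is $C=C(s,d)$ such that, for every $T\ge2$, some $\eta$ and $\theta_0$ satisfy*
$$
\|\phi_{\theta_t}-f\|\le C\,t^{-s/d}\qquad\text{for all } f\in\mathcal H^s \text{ and } 1\le t\le T .
$$
*The number $1/\eta$ and the magnitudes of all coordinates of these iterates are at most $2^{T^C}$. The conclusion survives perturbations of $\theta_0$ and of every iterate by $\eta^2$ per coordinate. The same holds for PEUAF when the frequencies are trained as well.*

Thus the iterates can be stored with polynomially many bits. By Theorem 2(i), no fixed architecture has a better rate. In this section, constants and polynomial bounds may depend on $s$ and $d$.

### 4.1. Exact Building Blocks

Exact multiplication by EUAF is due to Shen et al. (2022). Part (c) below is Gödel's Chinese remainder coding, which Fan et al. (2026) also use for super-expressive networks.

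**Lemma 3.** *On a bounded input range, each of the following is computed exactly by an EUAF network of absolutely bounded size. The bit length of its parameters is polynomial in the total bit length of the range and the data.*

*(a) The functions $g$, $\mathrm{ReLU}$, $\max$, $\min$ and $uv$, and $1/u$ on a compact positive interval.*

*(b) For an integer $L\ge1$, a function $\mathsf S_L$ with $\mathsf S_L(u)=2j$ whenever $j\in\mathbb Z$ and $|u-2j|\le L/(L+1)$.*

*(c) A function taking prescribed rational values at $1,\dots,J$.*

*Proof.* Write $\sigma=\mathrm{EUAF}$. For a sufficiently large even integer $M$,
$$
g(u)=\sigma(u+M),\qquad |u|=M\big(1-\sigma(1+u/M)\big),\qquad 1/u=M\big(1+\sigma(1-Mu)\big).
$$
For $u\ge1$ we have $u^2+u=\big(\frac1u-\frac1{u+1}\big)^{-1}$. Shifting and polarizing gives products, which proves (a).

For (b), take
$$
\mathsf S_L(u)=u-\max\Big(-g(u),\ \min\big(g(u),\ L\,(g(u+\tfrac12)-\tfrac12)\big)\Big).
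$$
The subtracted term is odd and $2$-periodic, and it equals $u$ on $[0,L/(L+1)]$.

For (c), an affine change reduces the values to integers $a_j\in[0,A]$, with $A$ a positive integer. The numbers $n_j=1+2A\,J!\,j$ are pairwise coprime. Choose $0\le w<\prod_j n_j$ with $w\equiv a_j\pmod{n_j}$ for all $j$. Since $2a_j/n_j\le1$, we get $a_j=\frac12n_j\,g(2w/n_j)$. By (a), this expression is computed by a network with input $\max(j,1)$. ∎

We take $Q_0=\mathsf S_3$ and $Q_1(u)=1+\mathsf S_3(u-1)$. We also use
$$\mathrm{rd}(u)=u+\tfrac14-\tfrac12\,g(2u+\tfrac12).$$
If $u$ is within $1/8$ of an integer, then $\mathrm{rd}(u)$ is that integer, and the argument of $g$ is at least $1/4$ away from every corner.

### 4.2. The Estimator and Its Readout

Enumerate the points $y_1,y_2,\dots$ of the nested grids of mesh $2^{-l}/\lceil s\rceil$, $l\ge0$, one grid after another. Let $I_jv=\sum_{i\le j}v_i\psi_{j,i}$ be piecewise tensor Lagrange interpolation of degree $\lceil s\rceil$ on the finest grid contained in $\{y_1,\dots,y_j\}$. Put $I_j=0$ if there is no such grid. The standard interpolation estimates give an integer $C_0$ such that, for $f\in\mathcal H^s$,
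$$
\Big\|\sum_i|\psi_{j,i}|\Big\|\le C_0,\qquad \sum_i\operatorname{Lip}\psi_{j,i}\le C_0j^2,\qquad \big\|f-I_j(f(y_i))_i\big\|\le C_0(j+1)^{-s/d}.
$$

Put $n=\lceil T/2\rceil$. Let $\delta_j$ be the least integer power of two that is at least $(j+1)^{-s/d}$. Put $\alpha=\delta_n$ and $\Lambda=4C_0+3$. Given estimates $v_i$ of $f(y_i)$, define
$$U_j=I_jv-(2C_0+2)\delta_j .$$
The downward shift keeps the residual positive, and this positive residual will drive the training. Precisely,
$$
|v_i-f(y_i)|\le\alpha\quad\text{for all } i\le j \tag{10}
$$
implies $2\delta_j\le f-U_j\le(4C_0+2)\delta_j$.

Choose an integer $D$, polynomial in $n$, with two properties. First, under (10) both $f$ and $U_j$ vary by at most $\alpha/8$ over sup-distance $2/D$. Second, every coordinate of $y_1,\dots,y_n$ is $0$, $1$, or at distance at least $1/D$ from both. Put
$$
q_i(x)=\mathrm{ReLU}\big(1-D|x-y_i|_1\big),\qquad \mu_i=\int q_i=\frac{2^{d_i}}{(d+1)!\,D^d},\qquad N=\frac{2(d+1)!\,D^d}{\alpha},
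$$
where $d_i$ counts the coordinates of $y_i$ in $(0,1)$. Given integer digits $0\le\nu_i<B_0:=N(\Lambda+3)$, define the estimates recursively by
$$
v_i=U_{i-1}(y_i)+\frac{\nu_i/N-1}{\mu_i}. \tag{11}
$$

**Lemma 4.** *There are an integer $B\ge B_0$ and an EUAF network $V(c,m,x)$ on $[-1,n+1]\times[-1,B^n]\times X$ with the following properties. The network has $\mathcal O(d^2)$ parameters and $\mathcal O(1)$ depth. Its parameters and $B$ have bit length polynomial in $n$. It uses $c$ and $m$ only through $\mathrm{rd}(c)$ and $\mathrm{rd}(m)$. If $\mathrm{rd}(c)=j\in\{0,\dots,n\}$, $\mathrm{rd}(m)=\sum_{i\le j}\nu_iB^{i-1}$ and (10) holds, then*
$$\|V(c,m,\cdot)-U_j\|\le\alpha/4 .$$

*Proof.* Let $x'$ be a point of the grid $X\cap D^{-1}\mathbb Z^d$. Equation (11) is a unit triangular linear system with rational entries of polynomial bit length. Hence
$$
U_j(x')=\frac1\Delta\Big(\lambda_0+\sum_{i\le j}\lambda_i\nu_i\Big),
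$$
with integers $\lambda_i=\lambda_i(j,x')$ bounded in magnitude by an integer $A\ge1$, and a common denominator $\Delta\ge1$. There are polynomially many pairs $(j,x')$, so $A$ and $\Delta$ have polynomial bit length.

We evaluate this inner product with one multiplication, by Kronecker substitution. Put $B=8(n+1)^2B_0A/\alpha$ and $P(j,x')=\sum_{1\le i\le j}\lambda_iB^{-i}$. In the product $\mathrm{rd}(m)P$, the term $\nu_l\lambda_iB^{l-1-i}$ is an integer if $l>i$. It has magnitude at most $B_0A/B^2$ if $l<i$. Therefore
$$
\mathrm{rd}(m)P+\frac{\lambda_0}B\in\mathbb Z+\frac{\Delta\, U_j(x')+\epsilon}{B},\qquad |\epsilon|\le\frac{n^2B_0A}B\le\frac\alpha8 .
$$
Since $|\Delta\, U_j(x')+\epsilon|\le B/4$, it follows that
$$
\frac B{2\Delta}\Big[g\Big(2\,\mathrm{rd}(m)P+\frac{2\lambda_0}B+\frac12\Big)-\frac12\Big]=U_j(x')+\frac\epsilon\Delta. \tag{12}
$$

To cover all of $X$, we use the classical device of $d+1$ shifted grids. For $0\le l\le d$, put
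$$
u_{l,i}=2\Big(Dx_i+\frac l{d+1}\Big),\qquad
\chi_l(x)=\mathrm{ReLU}\Big(1-\sum_{i=1}^d\mathrm{ReLU}\big(2-2(d+1)(1-g(u_{l,i}))\big)\Big).
$$
The number $1-g(u)$ is the distance from $u$ to the odd integers. So for each $i$, at most one $l$ has $1-g(u_{l,i})<1/(d+1)$. Hence some $\chi_l(x)$ equals one.

If $\chi_l(x)>0$, then $g(u_{l,i})<(2d+1)/(2d+2)$ for all $i$. Consequently $k_i=\mathsf S_{2d+1}(u_{l,i})/2$ is an integer in $[0,D+1]$. The grid point with coordinates $x'_i=\min(k_i,D)/D$ is within $2/D$ of $x$.

By Lemma 3(c), we can look up $P(j,x')$ and $\lambda_0(j,x')$ from an affine index of $(\mathrm{rd}(c),k_1,\dots,k_d)$. Let $V_l$ be the resulting left side of (12), and put
$$V=\sum_l\chi_lV_l\Big/\sum_l\chi_l .$$
Then $V(c,m,x)$ is a convex combination of numbers within $\alpha/8+\alpha/8$ of $U_j(x)$. Each of the $d+1$ shifts uses $\mathcal O(d)$ parameters. Choose the range of each block in Lemma 3 to contain all its inputs on the whole box. The depth is bounded, so all these ranges have polynomial bit length. ∎

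### 4.3. Proof of Theorem 6 based on Theorems 3 and 4

**The program.** Training proceeds in rounds of two steps. The registers are $(a,c,p,m)$, with $|a|,|p|\le\Lambda+1$ and with $c,m$ as in Lemma 4. They start at zero. Put
$$
\pi(a)=\min\big(1,\mathrm{ReLU}(2a/\alpha-\tfrac12)\big),\qquad \iota(a)=\frac{\pi(a)}{\max(a,\alpha/4)},\qquad u=N(p+1).
$$
The program is as follows.

| Register | Purpose | $G^\beta$ | Threshold |
|---|---|---|---|
| $a$ | mean residual | $1-2\beta$ | $\alpha/2$ |
| $c$ | round counter | $\iota(a)$ | none |
| $p$ | measurement | $(1-2\pi(a))\,q_{\mathrm{rd}(c)+1}(x)$ | none |
| $m$ | digits | $\iota(a)\,B^{\mathrm{rd}(c)}Q_\beta(u)$ | $4B^n(1-2g(u))$ |

Here $B^j$ and the coordinates of $y_{j+1}$ are read from tables for $0\le j<n$. By Lemma 3, every entry is computed exactly by an EUAF network with $\mathcal O(d)$ parameters of polynomial bit length. We use these networks in the proof of Theorem 3 and put $\Phi=V+\Psi$.

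Suppose $c$ and $m$ are within $1/8$ of integers. Every neuron of $V$ that uses $\mathrm{rd}(c)$ receives one edge from $c$ and one from the neuron computing $g(2c+\frac12)$. Their contributions to the $c$-derivative cancel. The latter neuron is away from its corners, so a small change of parameters leaves only a small remainder. The same holds for $m$, and all later factors in the chain rule are bounded. Hence, on a small neighborhood of its parameters, $V$ changes by at most $\zeta$ and its register derivatives are at most $\zeta\kappa^4$.

Put $\gamma=\alpha/(100n^2NB^n)$. Let $M\ge1$ bound $1+|V|$ and all $|G_i^\beta|$, and take $\zeta=\gamma/(16M)$. Apply Theorem 4 with rates $\kappa^{-i}$, horizon $2n$ and tolerance $\gamma/2$. While the registers lie in the box and $c,m$ are within $1/8$ of integers, we get $\|\phi_{\theta_t}-V\|\le\gamma$ and
$$
\Big|z_i(t+1)-z_i(t)-\int(f-V)\,G_i^{\beta_i}\,dx\Big|\le\gamma. \tag{13}
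$$

**The induction.** We claim that at each time $2j$, $j\le n$, there are digits $\nu_1,\dots,\nu_j$ satisfying (10) such that
$$
|a|,\ |p|\le(2j+1)\gamma,\qquad |c-j|,\ \Big|m-\sum_{i\le j}\nu_iB^{i-1}\Big|\le(2j+1)\gamma+\frac j{25n}. \tag{14}
$$
This holds for $j=0$. Suppose it holds for $j$. The last bound in (14) is at most $0.07$, so Lemma 4 applies and gives
$$
\alpha\le\delta_j\le f-V\le\Lambda\delta_j . \tag{15}
$$
Let $j<n$, and put $\bar r=\int(f-V)\in[\alpha,\Lambda]$.

In the first step of the round, $|a|\le0.03\alpha$. So $\pi=\iota=0$, and register $a$ uses $\beta=0$. After this step, $a$ is within $3n\gamma$ of $\bar r$, and $p$ is within $3n\gamma$ of $\int(f-V)q_{j+1}$. The registers $c$ and $m$ move by at most $\gamma$, so the function $V$ is unchanged.

In the second step, $a\ge3\alpha/4$. So $\pi=1$, $\iota=1/a$, and register $a$ uses $\beta=1$. The integrals in (13) for $a$ and $p$ are the exact negatives of those in the first step. For $c$ and $m$ they are
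$$
\bar r/a\qquad\text{and}\qquad(\bar r/a)\,B^j\nu_{j+1},\qquad\text{where }\nu_{j+1}:=Q_{\beta_4}(u).
$$
By Lemma 2, $\nu_{j+1}$ is an integer in $[0,B_0)$, and
$$
\Big|\frac{\nu_{j+1}}N-1-\int(f-V)\,q_{j+1}\Big|\le\frac1N .
$$
Since $|\bar r/a-1|\le4n\gamma/\alpha\le1/(25nB^n)$, the bounds (14) follow for $j+1$.

By Lemma 4 and the choice of $D$, the average $\mu_{j+1}^{-1}\int(f-V)q_{j+1}$ is within $\alpha/2$ of $f(y_{j+1})-U_j(y_{j+1})$. Also $1/(N\mu_{j+1})\le\alpha/2$. So (11) gives $|v_{j+1}-f(y_{j+1})|\le\alpha$, which completes the induction.

At any time $t\le T$, inequality (15) with $j=\lfloor t/2\rfloor$ now yields
$$\|\phi_{\theta_t}-f\|\le\Lambda\delta_j+\gamma\le Ct^{-s/d}.$$

**Bit length.** Enlarge $M$ so that it also bounds $T$, $1/\gamma$, the box, and the parameters of $V$ and of the program networks. Then $\log M$ is polynomial in $T$.

EUAF is $1$-Lipschitz and the architecture is fixed. So the values, derivatives and parameter Lipschitz constants of these subnetworks are at most $M^{\mathcal O(1)}$. Thus we can take $\kappa=M^{-\mathcal O(1)}$.

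In Lemma 1 take $u_0=-1$ and $u_1=1$. For small $\delta$ the functions $R_\delta^\beta$ are then exact, and the $C^1$ error of $\Gamma_\delta$ is at most $\delta M^{\mathcal O(1)}$ on the relevant range. So $\delta=M^{-\mathcal O(1)}$ suffices. The second derivative of EUAF is bounded on each piece. Hence $\Omega$ can be taken to contain a ball of radius $M^{-\mathcal O(1)}$, with center of magnitude $M^{\mathcal O(1)}$.

All errors in the proof of Theorem 4 are then at most $\sqrt\eta\,M^{\mathcal O(1)}$. So $\eta=M^{-\mathcal O(1)}$ suffices, and all parameters remain bounded by $M^{\mathcal O(1)}$.

**PEUAF.** Initialize every frequency at one and include the frequencies in $\omega$. The register neurons and the neurons of $\Gamma_\delta$ work on the negative axis, where the frequency has no effect. The switching neurons and the neurons of $\mathrm{rd}$ work on the positive axis, where it only rescales their incoming weights and bias. For all other neurons we used only Lipschitz bounds and bounds on derivatives, and these persist. The same proof therefore applies. ∎

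## 5. Conclusion and Discussion

Among admissible activation functions, super-expressiveness can be realized by a single run of gradient descent exactly when there is a corner. One neuron with a corner gives the optimal order of the number of steps on Hölder classes. For smooth activation functions, the same accuracy requires a number of restarts of order $\varepsilon^{-d/s}$. For EUAF and PEUAF, the error bound decays at the optimal rate throughout training, with polynomially many bits per parameter.

These results concern what gradient descent can do in principle, and they do not explain the experiments of Wang et al. (2024). The step sizes are very small, the initialization depends on the horizon, and nothing is asserted after that horizon. The architectures are also sparse, since the switching neurons must receive no path from $x$.

Two questions remain open. Does Theorem 1 hold for fully connected networks? Can one initialization of an EUAF network, with all parameters trained, give convergence to every continuous target as $t\to\infty$?
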